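\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{mainresult}{Main Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diam}{\mathrm{diam}}

\title{Metric Space Spread and Intrinsic Dimension\\ without the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willerton's \emph{spread dimension} was proposed by Dunne as an estimate of the intrinsic dimension of data lying on a manifold. We show that a leave-one-out correction gives it a finite-sample guarantee for $n$ independent points drawn from any probability measure on any separable metric space. The guarantee involves an effective sample size $B$ which is computed from the data. With high probability, at all scales where $B$ exceeds a power of $\ln n$, the corrected spread dimension is close to an explicit weighted mean of the exponents at which the measures of balls grow. Up to factors logarithmic in $n$, the error is $B^{-1/4}$ in general and $B^{-1/\sqrt{8}}$ in Euclidean space, with constants independent of the dimension. No estimator of this mean achieves better exponents.

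For a continuous positive density on a closed $k$-dimensional submanifold, the corrected spread dimension has a plateau at $k$ which extends, up to logarithms, to the scale $n^{2/k}$ of the closest pair of points. For a mixture of rectifiable measures in Euclidean space, with arbitrary densities, its graph against the normalised spread converges almost surely, away from the jumps, to a staircase. The heights and widths of the steps are the dimensions and masses of the components of positive dimension.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:Introduction}

The \emph{spread}, defined by Willerton \cite{Willerton}, counts the points that a metric space appears to have at a given scale. Its growth rate is the \emph{spread dimension}. Dunne \cite{Dunne1} proposed reading the intrinsic dimension of a dataset from a peak or plateau of this growth rate. In support of the method he proved that the spread of a compact $k$-manifold grows with exponent $k$, and that at each fixed scale the spread dimension of a manifold is approximated by that of evenly distributed finite subsets. He later derived a standard error for a fast approximation to the spread dimension of a given dataset \cite{Dunne2}.

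In practice the points are random, the scale is chosen by looking at the data, and nobody knows whether there is a manifold. This paper determines what can be learned from the spread in that situation. Our main theorem makes no assumption on the distribution or on the geometry of the space.

\subsection{The Spread of a Random Sample}

Throughout, $(X,d)$ is a separable metric space, $\mu$ is a Borel probability measure on $X$, and $x_1,x_2,\dots$ are independent points with law $\mu$. A sample is treated as an indexed family, so repeated points are allowed. For $n\geq 2$, a scale $t>0$ and indices $i,j\leq n$, write
\[
K_{ij}=e^{-td(x_i,x_j)},\quad S_i=\sum_{j\neq i}K_{ij},\quad Z_i=1+S_i,\quad T_i=\sum_{j\neq i}td(x_i,x_j)K_{ij}.
\]
The \emph{spread} of the sample is $\sigma_n(t)=\sum_i 1/Z_i$. Following \cite{Willerton,Dunne1} we put $\cG f(t)=tf'(t)/f(t)$ and $\cF f(t)=\ln f(t)/\ln t$. The spread dimension of the sample is then
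\[
\cG\sigma_n(t)=\frac{A_n(t)}{\sigma_n(t)},\qquad\text{where}\qquad A_n(t)=t\sigma_n'(t)=\sum_i\frac{T_i}{Z_i^2}.
\]

A point that is isolated at scale $t$ adds one to the denominator and nothing to the numerator. The following definition removes this imbalance.

\begin{defn}\label{def:Corrected}
Let $\sigma_n^{(j)}(t)$ be the spread of the sample with $x_j$ deleted. The \emph{effective sample size} at scale $t$ is
\[
B_n(t)=\sum_j\sigma_n^{(j)}(t)-(n-1)\sigma_n(t)=\sum_i b_i,\qquad b_i=\sum_{j\neq i}\frac{K_{ij}}{Z_i(Z_i-K_{ij})},
\]
and the \emph{corrected spread dimension} is
\[
\cD_n(t)=\frac{A_n(t)}{B_n(t)}.
\]
\end{defn}

If the sample consists of tight, widely separated clusters, then $\sigma_n$ counts all the clusters, while $B_n$ counts those with at least two points. The correction has no tuning parameter and uses only the distance matrix; see Appendix \ref{sec:Appendix}. Multiplying the metric by a constant only rescales $t$.

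\subsection{Intrinsic Dimension and the Growth of Balls}

Let $V_x(r)=\mu\{y : d(x,y)\leq r\}$. The exponent $\cG V_x(r)=rV_x'(r)/V_x(r)$ is the dimension of the distribution as seen from $x$ at radius $r$, known as the local intrinsic dimensionality \cite{Houle}. For a smooth positive density on a $k$-manifold it tends to $k$ as $r\to0$, but it also makes sense for noisy or heterogeneous data. Many estimators of intrinsic dimension aim at some average of these exponents; see the survey \cite{Survey}. Two families are close to ours.

The first uses correlation sums such as $\sum_{i\neq j}K_{ij}$ \cite{GP,Coifman}. These are U-statistics and are comparatively easy to analyse. However, they weight each point by the mass around it, so the densest part of the distribution decides the answer.

The second uses ratios of nearest neighbour distances \cite{LB,Facco}, and weights all points equally. Limit theorems for densities on $C^1$ manifolds are due to Penrose and Yukich \cite{PY} and to Ong, Bobrowski, Reinert and Skraba \cite{Ong}. In high dimensions one point can be the nearest neighbour of all the others \cite{Hubs,Maurer}. Estimators using a fixed number of neighbours then need not concentrate around any value (Remark \ref{rem:Neighbours}). Using more neighbours restores concentration at the price of resolution.

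Finite-sample bounds independent of the ambient dimension are also known for an estimator based on Wasserstein distances \cite{Block}, under assumptions on the manifold and the density. We show that the spread limits the weight of dense regions and also concentrates, in every separable metric space and down to scales at which most points have no neighbour.

\begin{mainresult}
Let $\gamma=1/4$, or let $\gamma=1/\sqrt{8}$ if $X$ is a subset of a Euclidean or Hilbert space. Put $\Delta_n(t)=\E A_n(t)/\E B_n(t)$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item For every $\mu$, $n$ and $t$, the number $\Delta_n(t)$ is exactly the mean of $\cG V_x(r)$ under an explicit probability measure on pairs $(x,r)$, read as a Stieltjes integral if $V_x$ is not absolutely continuous (Theorem \ref{thm:Identity}).
\item For every $\mu$, $n$ and $0<\delta<1$, with probability at least $1-\delta$,
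\[
|\cD_n(t)-\Delta_n(t)|\leq \eta_n(t)\ln n,\qquad \eta_n(t)=\frac{C\ln^{5/2}(n/\delta)}{B_n(t)^{\gamma}},
\]
simultaneously for all $t$ with $\eta_n(t)\leq1$. At a single scale fixed in advance, $\ln(n/\delta)$ can be replaced by $\ln(2/\delta)$ (Theorem \ref{thm:Estimation}).
\item Neither value of $\gamma$, nor the factor $\ln n$ in the single-scale bound, can be improved by any estimator of $\Delta_n(t)$ (Theorem \ref{thm:Optimal}).
\end{enumerate}
\end{mainresult}

The quantity $\Delta_n(t)$ is a dimension at a given scale, and identifying it with a classical dimension requires hypotheses. Section \ref{sec:Examples} does this for closed submanifolds and for mixtures of rectifiable measures in doubling spaces. It also shows that Dunne's second statistic $\cF\sigma_n$, evaluated where the spread is a fixed fraction of $n$, recovers quantiles of the local dimension. We have not optimised the constants, and we report no numerical experiments.

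Some ingredients have precedents. Dimension has been estimated from the dependence of a statistic on the sample size by Costa and Hero \cite{CH}, among others, and a kernel-based running dimension of quotient form appears in work of Candanedo \cite{Candanedo}. We use the double sample of Vapnik and Chervonenkis \cite{VC} and a martingale inequality of Rio \cite{Rio}. The two steps special to the spread are the identity of Theorem \ref{thm:Identity} and the bound on the influence of one point in Lemma \ref{lem:Hub}.

\section{The Corrected Spread Dimension of a Measure}\label{sec:Measure}

We begin with some inequalities that hold for every sample. From now on $L=2\ln(2n)$.

\begin{lem}\label{lem:Elementary}
Let $g_n\geq0$ be defined by $g_ne^{g_n}=(n-1)/e$. For any $n$ points and any $t>0$:
\begin{enumerate}
\item $S_i/Z_i^2\leq b_i\leq\min(2S_i/Z_i^2,\,1/Z_i)$, and hence $B_n\leq\sigma_n\leq n$;
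\item $T_i\leq g_nZ_i$, and hence $\cG\sigma_n\leq g_n\leq\ln n$;
\item $A_n\leq LB_n+1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $j\neq i$ we have $K_{ij}\leq 1\leq Z_i-K_{ij}$. Thus $Z_i-K_{ij}\geq\max(Z_i/2,S_i)$, which gives the first statement. For all real $u$ and $g$ we have
\begin{equation}\label{eq:Calculus}
ue^{-u}\leq ge^{-u}+e^{-g-1},
\end{equation}
since $(u-g)e^{-u}$ is largest at $u=g+1$. Hence $T_i\leq gS_i+(n-1)e^{-g-1}$. Taking $g=g_n$ gives the second statement, where $g_n\leq\ln n$ because $n\ln n\geq(n-1)/e$. Taking $g=L$ and using the first statement gives the third.
\end{proof}

\begin{rem}
The experiments on real data in \cite{Dunne1} use $n=16{,}000$, for which $g_n<6.77$. No dataset of that size can have a larger uncorrected spread dimension, whatever its source. Logarithmic limits of this kind are familiar for the correlation dimension \cite{ER}.
\end{rem}

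Fix $n$ and $t$. For $x\in X$ and $u\geq0$ define
\[
W_x=1+\sum_{j=3}^ne^{-td(x,x_j)},\qquad h_x(u)=\E\,\frac{e^{-u}}{(W_x+e^{-u})^2},\qquad m_x=\E\, W_x^{-2}.
\]
Since $e^{-u}\leq 1\leq W_x$, we have
\begin{equation}\label{eq:Kernel}
\tfrac14m_xe^{-u}\leq h_x(u)\leq m_xe^{-u}\leq e^{-u}\qquad\text{and}\qquad |h_x'(u)|\leq h_x(u).
\end{equation}
The reason for Definition \ref{def:Corrected} is that the same function $h_x$ governs the numerator and the denominator.

\begin{thm}\label{thm:Identity}
For every $\mu$, every $n\geq2$ and every $t>0$,
\begin{align}
\E A_n(t)&=n(n-1)t\int_X\int_0^\infty h_x(tr)\,r\,\dee V_x(r)\,\dee\mu(x),\label{eq:MeanA}\\
\E B_n(t)&=n(n-1)t\int_X\int_0^\infty h_x(tr)\,V_x(r)\,\dee r\,\dee\mu(x).\label{eq:MeanB}
\end{align}
Let $\nu$ be the probability measure proportional to $h_x(tr)V_x(r)\,\dee r\,\dee\mu(x)$. Reading $\cG V_x(r)V_x(r)\,\dee r$ as $r\,\dee V_x(r)$, we therefore have
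\[
\Delta_n(t)=\int\cG V_x(r)\,\dee\nu(x,r).
\]
The marginal of $\nu$ on $X$ has density at most $n/\E B_n(t)$ with respect to $\mu$, and for every $u>0$
\[
\nu\{r\leq u/t\}\leq4(e^u-1),\qquad \nu\{r\geq u/t\}\leq\frac{n^2e^{-u}}{\E B_n(t)}.
\]
\end{thm}

\begin{proof}
Both $A_n$ and $B_n$ are sums of identically distributed terms over the $n(n-1)$ ordered pairs. Condition on $x_1=x$ and let $U=td(x,x_2)$, which is independent of $W_x$. The term of $A_n$ for the pair $(1,2)$ is $Ue^{-U}/(W_x+e^{-U})^2$. Its mean is $\E[Uh_x(U)]$, which gives (\ref{eq:MeanA}). The term of $B_n$ is
\[
\frac1{W_x}-\frac1{W_x+e^{-U}}=\int_0^\infty\mathbf 1_{\{U\leq u\}}\frac{e^{-u}}{(W_x+e^{-u})^2}\,\dee u.
\]
Its mean is $\int_0^\infty V_x(u/t)h_x(u)\,\dee u$, which gives (\ref{eq:MeanB}).

The density of the marginal is $n\E[b_1\mid x_1=x]/\E B_n$, and $b_1\leq1$. By (\ref{eq:Kernel}) and the monotonicity of $V_x$, the integral of $V_x(v/t)h_x(v)$ over $v\leq u$ is at most $m_xV_x(u/t)(1-e^{-u})$. The integral over $v\geq u$ lies between $\frac14m_xV_x(u/t)e^{-u}$ and $e^{-u}$. These bounds give the last two inequalities, as required.
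\end{proof}

Thus, when $\E B_n(t)\geq1$, the radii that matter range from the order of $1/t$ to the order of $(\ln n)/t$. When $\E B_n(t)$ is comparable to $n$, no set of small measure carries much of $\nu$, however dense it is.

\begin{rem}
If $V_x(r)/r^k$ is non-increasing for almost every $x$, then $r\,\dee V_x\leq kV_x\,\dee r$, so $\Delta_n(t)\leq k$ for all $n$ and $t$. This applies to the uniform measure on a $k$-dimensional convex body. By the Bishop--Gromov inequality it also applies to the uniform measure on a closed $k$-manifold of non-negative Ricci curvature with its Riemannian distance.
\end{rem}

\section{Estimating the Corrected Spread Dimension}\label{sec:Estimating}

Recall that $X$ is \emph{doubling} if there is a number $N$ such that every ball is covered by $N$ balls of half the radius. We treat three cases together:
\begin{equation}\label{eq:Cases}
\gamma=\begin{cases}1/4&\text{for arbitrary }X,\\ 1/\sqrt8&\text{for $X$ a subset of a Hilbert space,}\\ 1/2&\text{for $X$ doubling.}\end{cases}
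\end{equation}
In this section $C$ denotes a constant whose value may change from line to line. It is absolute in the first two cases, and depends only on $N$ in the third.

\subsection{The Influence of a Single Point}

\begin{lem}\label{lem:Deletion}
Let $J_j=\sum_{i\neq j}K_{ij}/Z_i^2$. Deleting $x_j$ from a family of $n$ points changes $\sigma_n$ by at most $1+2J_j$. It changes each of $B_n$ and $A_n/L$, with $L$ held fixed, by at most
\[
C\big(S_j/Z_j^2+J_j+1/n\big).
\]
\end{lem}

\begin{proof}
The terms with index $j$ disappear. They are $1/Z_j\leq1$, $b_j\leq2S_j/Z_j^2$ and, by (\ref{eq:Calculus}), $T_j/Z_j^2\leq LS_j/Z_j^2+ne^{-L}$.

Now let $i\neq j$, and mark quantities after the deletion with a minus sign. We have $Z_i^-=Z_i-K_{ij}\geq Z_i/2$, so $1/Z_i$ changes by at most $2K_{ij}/Z_i^2$.

In $b_i$, the summand with index $j$ is at most $2K_{ij}/Z_i^2$. Any other summand has the form $K_{il}/(\zeta(\zeta-K_{il}))$, where $\zeta$ moves from $Z_i$ to $Z_i^-$. In this range $\zeta-K_{il}\geq\zeta/2$, so the derivative in $\zeta$ is at most $8K_{il}/\zeta^3\leq64K_{il}/Z_i^3$ in absolute value. Summing over $l$ shows that $b_i$ changes by at most $66K_{ij}/Z_i^2$.

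Finally, $T_i^-\leq LZ_i^-$ by Lemma \ref{lem:Elementary}, so (\ref{eq:Calculus}) gives
\[
\Big|\frac{T_i}{Z_i^2}-\frac{T_i^-}{(Z_i^-)^2}\Big|\leq\frac{LK_{ij}+e^{-L}}{Z_i^2}+\frac{2K_{ij}T_i^-}{(Z_i^-)^3}\leq\frac{9LK_{ij}}{Z_i^2}+e^{-L}.
\]
Summing over $i$ and using $e^{-L}=1/(4n^2)$ gives the result.
\end{proof}

Everything therefore depends on the size of $J_j$. The idea is that points which are all close to $x_j$ are also close to each other, and this enlarges their denominators. We need this fact for a \emph{double sample}, meaning a family of $2n$ points indexed by $\{1,\dots,n\}\times\{+,-\}$. For members $x,y$ of the family, write $x\sim y$ if their indices have the same first coordinate, and put $K_{xy}=e^{-td(x,y)}$. Define
\[
\bar S_x=\sum_{y\not\sim x}K_{xy},\quad v_x=\frac1{(1+\bar S_x)^2},\quad \beta=\sum_xv_x\bar S_x,\quad \bar J_z=\sum_{x\not\sim z}v_xK_{xz}.
\]
Note that $v_x\leq1$, that $v_x\bar S_x\leq1/4$, and that $\sum_z\bar J_z=\beta\leq n/2$.

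\begin{lem}\label{lem:Hub}
In each case of (\ref{eq:Cases}), every member $z$ of a double sample satisfies
\[
\bar J_z\leq C(1+\beta)^{1-2\gamma}.
\]
\end{lem}

\begin{proof}
By rescaling the metric we may take $t=1$.

\emph{Arbitrary spaces.} The triangle inequality gives $K_{xz}K_{yz}\leq K_{xy}$. Expand $\bar J_z^2$ and separate the pairs with $x\sim y$, of which there are two for each $x$. This gives
\[
\bar J_z^2\leq2\bar J_z+\sum_{x\not\sim y}v_xv_yK_{xy}\leq2\bar J_z+\beta,
\]
so $\bar J_z\leq2+\sqrt\beta$.

For the other two cases, let $\Sigma_l$ be the set of members $x\not\sim z$ with $l\leq d(x,z)<l+1$, and let $M_l=\sum_{x\in\Sigma_l}v_x$. Then $\bar J_z\leq\sum_{l\geq0}e^{-l}M_l$.

\emph{Hilbert spaces.} Put the origin at $z$. Suppose that $M_l\geq4(l+1)$, and let all sums run over $\Sigma_l$. We have
\[
\sum_{x,y}v_xv_y|x-y|^2=2M_l\sum_xv_x|x|^2-2\Big|\sum_xv_xx\Big|^2\leq2M_l^2(l+1)^2.
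\]
Let $P=\sum_{x\not\sim y}v_xv_y$. Since $P\geq M_l^2-2M_l$, we have $P\geq M_l^2/2$ and $M_l^2/P\leq1+1/(l+1)$. By the Cauchy--Schwarz inequality, the mean of $|x-y|$ over pairs $x\not\sim y$, with weights $v_xv_y/P$, is at most $\sqrt2(l+2)$. Jensen's inequality now gives
\[
Q:=\sum_{x\not\sim y}v_xv_yK_{xy}\geq\tfrac12M_l^2e^{-\sqrt2(l+2)}.
\]
On the other hand $Q\leq\beta$. Using $2v_xv_y\leq v_x^2+v_y^2$, we also have $Q\leq\sum_xv_x^2\bar S_x\leq M_l$. It follows that for every $l$
\[
M_l\leq4(l+1)+C\min\big(e^{\sqrt2\,l},\,\sqrt\beta\,e^{l/\sqrt2}\big).
\]
Multiply by $e^{-l}$ and sum, using the first entry of the minimum when $e^{\sqrt2\,l}\leq1+\beta$ and the second otherwise. Each of the two geometric sums is at most $C(1+\beta)^{1-1/\sqrt2}$.

\emph{Doubling spaces.} A ball of radius $l+1$ is covered by $C(l+1)^s$ sets of diameter at most one, where $s=\log_2N$. If such a set contains $m$ members, then each of them has $1+\bar S_x\geq m/e$, so their weights $v_x$ sum to at most $e$. Hence
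\begin{equation}\label{eq:Shell}
M_l\leq C(l+1)^s
\end{equation}
and $\bar J_z\leq C$, as required.
\end{proof}

The proof of (\ref{eq:Shell}) applies equally to an ordinary sample with the weights $Z_i^{-2}$. We will use this in Section \ref{sec:Examples}.

\subsection{The Estimation Theorem}

The following inequality is \cite[Theorem 2.1]{Rio}.

\begin{lem}[Rio]\label{lem:Rio}
If $D_1,\dots,D_n$ are martingale differences and $p\geq2$, then $\|\sum_iD_i\|_p^2\leq(p-1)\sum_i\|D_i\|_p^2$.
\end{lem}

Let $\epsilon$ be uniformly distributed on $\{+,-\}^n$. For a function $F(\epsilon)$, let $\partial_iF$ be the difference between its values with $\epsilon_i=+$ and with $\epsilon_i=-$. The $i$th difference of the Doob martingale of $F$ is a conditional expectation of $\epsilon_i\partial_iF/2$, so Lemma \ref{lem:Rio} gives
\begin{equation}\label{eq:Cube}
\|F-\E_\epsilon F\|_p^2\leq p\sum_i\|\partial_iF\|_p^2.
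\end{equation}

Given a double sample, the vector $\epsilon$ selects the $n$ members $(i,\epsilon_i)$. Write $A,B,\sigma$ for the values of $A_n(t),B_n(t),\sigma_n(t)$ on the selected half, and put
\[
\Lambda_t(\epsilon)=\frac{|B-\E_\epsilon B|+|A-\E_\epsilon A|/L}{(1+\beta)^{1-\gamma}}+\frac{|\sigma-\E_\epsilon\sigma|}{n^{1-\gamma}}.
\]

\begin{lem}\label{lem:Halving}
For every double sample, every $t>0$ and every $p\geq2$, we have $\E_\epsilon B\geq\beta/4$ and $\|\Lambda_t\|_p\leq Cp^{5/2}$. If also $p\geq\ln n$, then $\|\sup_{t>0}\Lambda_t\|_p\leq Cp^{5/2}$.
\end{lem}

\begin{proof}
For each member $x$, selected or not, let $S_x$ be the sum of $K_{xy}$ over the selected $y\not\sim x$. This is a sum of independent variables in $[0,1]$. It has mean $\bar S_x/2$, it is at most $\bar S_x$, and it is independent of whether $x$ is selected. By Lemma \ref{lem:Elementary},
\[
\E_\epsilon B\geq\frac12\sum_x\E_\epsilon\frac{S_x}{(1+S_x)^2}\geq\frac12\sum_xv_x\E_\epsilon S_x=\frac\beta4.
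\]

Let $R_x=(1+\bar S_x)/(1+S_x)$. By the Chernoff bound, the event $S_x\leq\bar S_x/4$ has probability at most $e^{-\bar S_x/16}$, and outside this event $R_x\leq4$. Hence
\[
\|R_x\|_{2p}\leq4+(1+\bar S_x)e^{-\bar S_x/(32p)}\leq Cp.
\]
Put $c_z=v_z\bar S_z+\bar J_z$. Since $(1+S_x)^{-2}=v_xR_x^2$, Minkowski's inequality gives
\[
\Big\|\frac{S_z}{(1+S_z)^2}+\sum_{x\not\sim z}\frac{K_{xz}}{(1+S_x)^2}\Big\|_p\leq Cp^2c_z.
\]
Fixing the value of one sign increases an $L^p$ norm by a factor of at most $2^{1/p}$. The two halves compared in $\partial_i$ become the same family when their $i$th points are deleted. Lemma \ref{lem:Deletion} therefore gives
\begin{align*}
\|\partial_iB\|_p+\|\partial_iA\|_p/L&\leq Cp^2\big(c_{(i,+)}+c_{(i,-)}+1/n\big),\\
\|\partial_i\sigma\|_p&\leq Cp^2\big(c_{(i,+)}+c_{(i,-)}+1\big).
\end{align*}
Now $\sum_zc_z=2\beta$, and $\max_zc_z\leq C(1+\beta)^{1-2\gamma}$ by Lemma \ref{lem:Hub}. Hence $\sum_zc_z^2\leq C(1+\beta)^{2-2\gamma}$. As $1+\beta\leq n\leq n^{2-2\gamma}$, the bound on $\|\Lambda_t\|_p$ follows from (\ref{eq:Cube}).

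For the last statement, consider the functions $K_{xy}$ and $td(x,y)K_{xy}$ of $t$. There are at most $8n^2$ of them. Each is continuous, takes values in $[0,1]$, and has total variation at most one. Regarded as functions of these quantities, $A$, $B$, $\sigma$ and $\beta$ have partial derivatives bounded by $Cn$, because all denominators are at least one. We can therefore divide $(0,\infty)$ into at most $Cn^3$ intervals, not depending on $\epsilon$, on each of which $A$, $B$, $\sigma$ and $\beta$ vary by at most one. If $t$ and $t'$ lie in the same interval then $\Lambda_t\leq2\Lambda_{t'}+6$. Choosing one $t'$ in each interval gives
\[
\big\|\sup_t\Lambda_t\big\|_p\leq6+(Cn^3)^{1/p}\,Cp^{5/2}\leq Cp^{5/2},
\]
as required.
\end{proof}

We now return to a single random sample.

\begin{thm}\label{thm:Concentration}
Let $\gamma$ be as in (\ref{eq:Cases}), and let $n\geq2$ and $0<\delta<1$. Either let $\cT=(0,\infty)$ and $\ell=\ln(n/\delta)$, or let $\cT$ consist of one fixed scale and $\ell=\ln(2/\delta)$. Put $\lambda=C\ell^{5/2}$. For $C$ large enough, with probability at least $1-\delta$, every $t\in\cT$ satisfies
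\begin{align*}
|B_n(t)-\E B_n(t)|+\frac{|A_n(t)-\E A_n(t)|}{L}&\leq\lambda\big(1+B_n(t)\big)^{1-\gamma}+\lambda^{1/\gamma},\\
|\sigma_n(t)-\E\sigma_n(t)|&\leq\lambda n^{1-\gamma}.
\end{align*}
\end{thm}

\begin{proof}
Draw a double sample of $2n$ independent points from $\mu$, and independently draw $\epsilon$. The halves selected by $\epsilon$ and by $-\epsilon$ are two independent samples of size $n$. We take the first to be $x_1,\dots,x_n$, and mark quantities computed from the second with a prime. Let $p=4+\ell$ and
\[
\Lambda=\sup_{t\in\cT}\big(\Lambda_t(\epsilon)+\Lambda_t(-\epsilon)\big).
\]
Applying Lemma \ref{lem:Halving} conditionally on the double sample gives $\|\Lambda\|_p\leq Cp^{5/2}$. For every $t\in\cT$ we have
\begin{equation}\label{eq:TwoSamples}
|B-B'|+|A-A'|/L\leq\Lambda(1+\beta)^{1-\gamma},\qquad|\sigma-\sigma'|\leq\Lambda n^{1-\gamma}.
\end{equation}

We next eliminate $\beta$. Since $\beta/4\leq\E_\epsilon B\leq B+\Lambda(1+\beta)^{1-\gamma}$, either $1+\beta\leq8(1+B)$ or $(1+\beta)^\gamma\leq8\Lambda$. In both cases
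\[
\Lambda(1+\beta)^{1-\gamma}\leq C\big(\Lambda(1+B)^{1-\gamma}+\Lambda^{1/\gamma}\big).
\]

Now take conditional expectations in (\ref{eq:TwoSamples}) given $x_1,\dots,x_n$. The conditional means of $A',B',\sigma'$ are $\E A_n,\E B_n,\E\sigma_n$. Let $\Lambda_*=\E[\Lambda^4\mid x_1,\dots,x_n]^{1/4}$. Since $1/\gamma\leq4$, Jensen's inequality gives
\[
|B_n-\E B_n|+|A_n-\E A_n|/L\leq C\big(\Lambda_*(1+B_n)^{1-\gamma}+\Lambda_*^{1/\gamma}\big)
\]
and $|\sigma_n-\E\sigma_n|\leq\Lambda_*n^{1-\gamma}$. By continuity in $t$, these hold almost surely for all $t\in\cT$ at once. Finally $\|\Lambda_*\|_p\leq\|\Lambda\|_p$. By Markov's inequality, $\Lambda_*\leq e\|\Lambda\|_p\leq C\ell^{5/2}$ except with probability $e^{-p}\leq\delta$, as required.
\end{proof}

Taking $\delta=n^{-2}$, and using $B_n\leq n$ and the Borel--Cantelli lemma, we obtain a strong law that holds for every $\mu$:
\begin{equation}\label{eq:StrongLaw}
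\frac1n\sup_{t>0}\big(|\sigma_n-\E\sigma_n|+|A_n-\E A_n|+|B_n-\E B_n|\big)\to0\quad\text{almost surely.}
\end{equation}

\begin{thm}\label{thm:Estimation}
Let $\gamma$, $\delta$, $\cT$ and $\ell$ be as in Theorem \ref{thm:Concentration}, and put $\eta_n(t)=C\ell^{5/2}B_n(t)^{-\gamma}$. For $C$ large enough, with probability at least $1-\delta$,
\[
|\cD_n(t)-\Delta_n(t)|\leq\eta_n(t)\ln n\qquad\text{for all $t\in\cT$ with $\eta_n(t)\leq1$.}
\]
\end{thm}

\begin{proof}
Work on the event of Theorem \ref{thm:Concentration}, where we may assume $\lambda\geq1$. Let $\eta=\lambda B_n^{-\gamma}$. If the present constant $C$ is large enough, then $\eta_n(t)\leq1$ implies $\eta\leq1/6$, and in particular $B_n\geq1$. Since $\lambda^{1/\gamma}=\eta^{1/\gamma}B_n\leq\eta B_n$, we have
\[
|B_n-\E B_n|+|A_n-\E A_n|/L\leq3\eta B_n.
\]
Thus $\E B_n\geq B_n/2$. Lemma \ref{lem:Elementary} gives $\cD_n\leq L+1$, and therefore
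\[
|\cD_n-\Delta_n|\leq\frac{|A_n-\E A_n|+\cD_n|B_n-\E B_n|}{\E B_n}\leq6(L+1)\eta.
\]
This is at most $\eta_n(t)\ln n$ for $C$ large enough, as required.
\end{proof}

\begin{rem}
The estimator is also stable under arbitrary small errors in the distances. Suppose each distance is changed by at most $s/t$. Then each of $K_{ij}$, $Z_i$ and $Z_i-K_{ij}$ changes by a factor between $e^{-s}$ and $e^s$. The new values satisfy $\tilde B_n\geq e^{-3s}B_n$ and $\tilde A_n\leq e^{3s}(A_n+sB_n)$. Together with the same bounds in the other direction, this gives
\[
e^{-6s}\cD_n(t)-s\leq\tilde\cD_n(t)\leq e^{6s}\big(\cD_n(t)+s\big).
\]
\end{rem}

\subsection{Optimality of the Exponents}

The next result shows that the first two exponents in (\ref{eq:Cases}) cannot be improved by estimating $\Delta_n(t)$ in some other way.

\begin{thm}\label{thm:Optimal}
Let $\gamma$ be $1/4$ or $1/\sqrt8$. There is $c>0$ such that for all large $n$ there are a finite metric space, a scale $t$, and two probability measures on the space with the following properties.
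\begin{enumerate}
\item If $\gamma=1/\sqrt8$, the space is a subset of a Euclidean space.
\item Under each measure, $B_n(t)\geq cn$ with probability tending to one as $n\to\infty$.
\item For every function of $x_1,\dots,x_n$, under one of the two measures it differs from $\Delta_n(t)$ by at least $cn^{-\gamma}\ln n$ with probability at least $1/4$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\kappa=1/(2\gamma)$, which is $2$ or $\sqrt2$. The space consists of a centre and $n^3$ leaves. Each leaf is at distance $1$ from the centre and at distance $\kappa$ from the other leaves. For $\kappa=\sqrt2$ this is the origin together with an orthonormal basis. Put
\[
t=\frac{\ln n}{\kappa},\qquad q=e^{-t}=n^{-2\gamma},\qquad\rho=\frac1{nq},
\]
and note that $q$ and $\rho$ tend to zero and that $1/n\leq q$. For $a\in[1,2]$, let $\mu_a$ give mass $\rho a$ to the centre and share the remaining mass equally among the leaves.

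Let $H$ be the number of sample points at the centre and let $\xi=qH$. Then $\xi$ has mean $a$ and variance at most $2q$. Except with probability at most $1/n$, no leaf is drawn twice. In that case each of the $n(1-\rho\xi)$ sampled leaves has
\[
S_i=s(\xi)-\frac1n,\qquad\frac{T_i}{t}=s(\xi)g(\xi)-\frac\kappa n,
\]
where
\[
s(\xi)=1+(1-\rho)\xi,\qquad g(\xi)=\kappa-(\kappa-1)\frac{\xi}{s(\xi)}.
\]
At such a leaf $K_{ij}\leq q$ for all $j\neq i$, so $b_i=(1+O(q))S_i/Z_i^2$. The points at the centre have $Z_i\geq H$, so together they contribute at most $1$ to $B_n$ and at most $t$ to $A_n$. With $\phi(\xi)=(1-\rho\xi)s(\xi)/(1+s(\xi))^2$, we obtain
\[
\frac{B_n(t)}n=\phi(\xi)+O(q),\qquad\frac{A_n(t)}{nt}=\phi(\xi)g(\xi)+O(q).
\]
For large $n$ the function $\phi$ is bounded below by a positive constant on $[1/2,3]$, so Chebyshev's inequality gives the second property.

The functions $\phi$ and $\phi g$ and their first two derivatives are bounded on $[0,1/\rho]$, uniformly in $\rho\leq1/2$. Also $B_n/n\leq1$ and $A_n/(nt)\leq2$ for every sample. Taking expectations and using Taylor's theorem at $\xi=a$, we find that under $\mu_a$
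\[
\Delta_n(t)=t\big(g(a)+O(q)\big).
\]
Take $a=1$ and $a=1+\sqrt q/2$. Since $|g'|=(\kappa-1)/s^2\geq(\kappa-1)/9$ on $[1,2]$, the two values of $\Delta_n(t)$ differ by at least $2cn^{-\gamma}\ln n$ for some $c>0$.

The relative entropy between the two laws of the sample is at most $n$ times the $\chi^2$-divergence between the two measures. This bound equals
\[
n\,\frac{(\rho\sqrt q/2)^2}{\rho(1-\rho)}=\frac1{4(1-\rho)}\leq\frac12.
\]
By Pinsker's inequality the two laws are at total variation distance at most $1/2$. No estimate is at distance less than $cn^{-\gamma}\ln n$ from both values of $\Delta_n(t)$. Hence the two probabilities of error sum to at least $1/2$, as required.
\end{proof}

\begin{rem}\label{rem:Neighbours}
The same Euclidean space shows that Theorem \ref{thm:Estimation} has no analogue for the usual nearest neighbour estimators. Give the centre mass $1/n$. The estimators of \cite{LB,Facco} with two neighbours are based on $\ln(r_2/r_1)$, where $r_1\leq r_2$ are the distances from a sample point to its two nearest neighbours. With probability tending to $1/e$ the centre is not drawn, and this quantity is zero at every point. With probability tending to $1/e$ the centre is drawn exactly once, and the quantity is $\frac12\ln2$ at every point but one.
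\end{rem}

\section{Examples: Manifolds, Fractals and Stratified Data}\label{sec:Examples}

We now fix $\mu$ and let $n\to\infty$. In this section the constants $c,C>0$ may depend on $X$ and $\mu$.

\subsection{Submanifolds of Euclidean Space}

On a closed manifold the corrected spread dimension is accurate wherever the effective sample size is moderately large. In particular, its peak over that range of scales is a consistent estimator.

\begin{thm}\label{thm:Manifold}
Let $X\subset\R^m$ be a compact $C^1$ submanifold without boundary, of dimension $k\geq1$, with the Euclidean distance. Let $\mu$ have a continuous positive density on $X$. Then $\sup_{n\geq2}|\Delta_n(t)-k|\to0$ as $t\to\infty$. Almost surely,
\[
\sup\big\{\,|\cD_n(t)-k| \;:\; B_n(t)\geq\ln^8n\,\big\}\to0\quad\text{as }n\to\infty,
\]
and for all large $n$ the condition $B_n(t)\geq\ln^8n$ holds whenever $\ln^9n\leq t^k\leq n^2/\ln^9n$.
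\end{thm}

\begin{proof}
Near each of its points, $X$ is a graph over its tangent space, with slope tending to zero uniformly as the neighbourhood shrinks. Hence there is a continuous positive function $f$ such that
\[
\omega(r)=\sup_x\big|V_x(r)/r^k-f(x)\big|
\]
tends to zero with $r$. The function $\omega$ is bounded.

Fix $x$ and write $h=h_x$ and $V(u)=V_x(u/t)$. Up to the common factor $n(n-1)$, the integrands over $X$ in (\ref{eq:MeanA}) and (\ref{eq:MeanB}) are $\int uh\,\dee V$ and $\int hV\,\dee u$. Integration by parts gives $\int uh\,\dee V=-\int(uh)'V\,\dee u$ and $\int((uh)'+kh)u^k\,\dee u=0$. Using (\ref{eq:Kernel}), we obtain
\begin{align*}
\Big|\int uh\,\dee V-k\int hV\,\dee u\Big|&=\Big|\int_0^\infty\big((uh)'+kh\big)\big(V(u)-f(x)u^kt^{-k}\big)\,\dee u\Big|\\
&\leq m_xt^{-k}\int_0^\infty(1+k+u)u^ke^{-u}\omega(u/t)\,\dee u.
\end{align*}
For large $t$ we also have $\int hV\,\dee u\geq\frac1{4e}m_xV_x(1/t)\geq cm_xt^{-k}$. The last integral in the display does not depend on $x$ or $n$, and it tends to zero by dominated convergence. This proves the first statement.

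Since $B_n(t)\leq\sigma_n(t)\leq e^{t\,\diam(X)}$, the scales with $B_n(t)\geq\ln^8n$ tend to infinity uniformly. The space $X$ is doubling, so we may apply Theorem \ref{thm:Estimation} with $\gamma=1/2$ and $\delta=n^{-2}$. Almost surely, for large $n$, it gives $|\cD_n-\Delta_n|\leq C\ln^{-1/2}n$ at all these scales. This proves the second statement.

By Jensen's inequality, $m_x\geq(\E W_x)^{-2}\geq(1+Cnt^{-k})^{-2}$. Hence for large $t$
\[
\E B_n(t)\geq c\min\big(t^k,\,n^2t^{-k}\big),
\]
which is at least $c\ln^9n$ in the stated range. On the event of Theorem \ref{thm:Concentration}, the inequality $B_n(t)<\ln^8n$ would give $\E B_n(t)\leq C\ln^8n$. This is impossible for large $n$, as required.
\end{proof}

\begin{rem}
If $t^k/n^2\to\infty$, then with probability tending to one no two sample points are within distance $1/t$. Up to logarithms, the plateau therefore reaches the finest scale present in the data. The uncorrected spread dimension vanishes much earlier. Indeed, if $t^k/n\to\infty$ then $\E\sum_iS_i=o(n)$, so the ratio $\cG\sigma_n/\cD_n=B_n/\sigma_n$ tends to zero in probability.
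\end{rem}

\subsection{Arbitrary Measures and Local Dimension}

For $x$ in the support of $\mu$, the \emph{lower} and \emph{upper local dimensions} $\underline\alpha(x)$ and $\overline\alpha(x)$ are the lower and upper limits of $\ln V_x(r)/\ln r$ as $r\to0$. When they agree we write $\alpha(x)$. Cutler and Dawson \cite{CD} related these quantities to nearest neighbour distances, and the next lemma is the counterpart of their observation for the spread.

\begin{lem}\label{lem:Dichotomy}
Let $s>0$, and suppose that $t_n/n^{1/s}$ has a positive finite limit. Condition on $x_1=x$ and work at scale $t_n$. If $\underline\alpha(x)>s$ then $Z_1\to1$ in probability, and if $\overline\alpha(x)<s$ then $Z_1\to\infty$ in probability.
\end{lem}

\begin{proof}
In the first case there are $s'>s$ and $C_x$ such that $V_x(r)\leq C_xr^{s'}$ for all $r$. Hence
\[
\E S_1=(n-1)\int_0^\infty e^{-u}V_x(u/t_n)\,\dee u=O(nt_n^{-s'})\to0.
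\]
In the second case $nV_x(1/t_n)\to\infty$. The number of sample points within $1/t_n$ of $x$ then tends to infinity in probability, and each of them adds at least $1/e$ to $Z_1$.
\end{proof}

\begin{defn}
For $0<\theta<1$, let $\tau_n(\theta)$ be the scale at which $\sigma_n=\theta n$, when there is exactly one such scale.
\end{defn}

The function $\sigma_n$ is continuous, and it is strictly increasing unless all the sample points coincide. In the two theorems below, $\tau_n(\theta)$ is almost surely defined for all large $n$.

\begin{thm}\label{thm:LocalDimension}
For every $\mu$, almost surely, every $s>0$ satisfies
\[
\mu\{\underline\alpha>s\}\leq\liminf_{n\to\infty}\frac{\sigma_n(n^{1/s})}n\leq\limsup_{n\to\infty}\frac{\sigma_n(n^{1/s})}n\leq\mu\{\overline\alpha\geq s\}.
\]
Suppose moreover that $\alpha$ exists almost everywhere, and that $0<a<\infty$ satisfies $\mu\{\alpha>s\}>\theta$ for all $s<a$ and $\mu\{\alpha\geq s\}<\theta$ for all $s>a$. Then $\cF\sigma_n(\tau_n(\theta))\to a$ almost surely.
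\end{thm}

\begin{proof}
We have $\E\sigma_n/n=\E[1/Z_1]$. Lemma \ref{lem:Dichotomy} and bounded convergence give the inequalities for $\E\sigma_n$, and (\ref{eq:StrongLaw}) transfers them to $\sigma_n$. Under the further hypothesis, they show that if $0<s<a<s'$ then $n^{1/s'}<\tau_n(\theta)<n^{1/s}$ for all large $n$. Hence $\ln(\theta n)/\ln\tau_n(\theta)\to a$, as required.
\end{proof}

In particular, if $\alpha$ is almost everywhere equal to a positive finite constant, then every $\theta$ recovers this constant. This covers the natural measures on the Cantor set, the Koch curve and the Sierpinski triangle, the fractals studied numerically in \cite{Willerton}. It also gives a precise replacement for the knee of $\cF\sigma_n$ used in \cite{Dunne1}.

\subsection{Mixtures of Different Dimensions}

\begin{defn}
The measure $\mu$ is \emph{stratified} if for almost every $x$ there are $\alpha(x)\in[0,\infty)$ and $f(x)\in(0,\infty)$ such that $V_x(r)/r^{\alpha(x)}\to f(x)$ as $r\to0$.
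\end{defn}

This class contains every mixture $\mu=\sum_{k\geq0}\mu_k$ in which $\mu_0$ is atomic and, for $k\geq1$, $\mu_k$ has a density with respect to Hausdorff measure $\mathcal H^k$ on a countably $k$-rectifiable Borel set $E_k$. To see this we use two density theorems, both valid in metric spaces. First, $r^{-k}\mu_k\{y:d(x,y)\leq r\}$ has a positive finite limit at $\mu_k$-almost every $x$ \cite{Kirchheim}, \cite[Theorem 5.4]{AK}. Second, a finite Borel measure which vanishes on a Borel set has $k$-dimensional density zero at $\mathcal H^k$-almost every point of that set \cite[2.10.19]{Federer}. We apply the second to $\mu-\mu_k$ and $E_k\setminus\bigcup_{j<k}E_j$, where $E_0$ is the set of atoms. It follows that $\mu$ is stratified, with $\alpha=k$ at $\mu_k$-almost every point. The components may intersect or have singularities, and their densities and supports may be unbounded.

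\begin{thm}\label{thm:Staircase}
Let $\mu$ be stratified, let $k>0$, and suppose that
\[
\mu\{\alpha>k\}<\theta<\mu\{\alpha\geq k\}.
\]
Then the following hold almost surely.
\begin{enumerate}
\item The ratio $\tau_n(\theta)/n^{1/k}$ converges to a positive finite constant. In particular,
\[
\frac{\ln2}{\ln\tau_{2n}(\theta)-\ln\tau_n(\theta)}\to k.
\]
\item If $X$ is doubling, for example if $X\subset\R^m$, then $B_n(\tau_n(\theta))/n$ has a positive limit and
\[
\cD_n(\tau_n(\theta))\to k.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $t_n$ be a deterministic sequence with $t_n/n^{1/k}\to a\in(0,\infty)$. Fix $x$ with $\alpha(x)=k$, and put $\rho=f(x)/a^k$ and $G_n(u)=(n-1)V_x(u/t_n)$. Then $G_n(u)\to\rho u^k$, and $G_n(u)\leq C_xu^k$ for all $n$ and $u$. For $s>0$, Fubini's theorem and dominated convergence give
\[
(n-1)\,\E\big[1-\exp(-se^{-t_nd(x,x_2)})\big]=\int_0^\infty G_n(u)\,se^{-u}\exp(-se^{-u})\,\dee u\to\rho\psi(s),
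\]
where $\psi(s)=\int_0^\infty u^kse^{-u}\exp(-se^{-u})\,\dee u$. The function $\psi$ is positive and tends to zero as $s\to0$. By the continuity theorem for Laplace transforms, both $W_x$ and $Z_1$ given $x_1=x$ converge in law to a variable $W\geq1$ with $\E e^{-s(W-1)}=e^{-\rho\psi(s)}$. Combining this with Lemma \ref{lem:Dichotomy} for the points with $\alpha(x)\neq k$, we obtain
\[
\frac{\E\sigma_n(t_n)}n\to\Phi(a)=\mu\{\alpha>k\}+\int_{\{\alpha=k\}}\int_0^\infty e^{-s-f(x)a^{-k}\psi(s)}\,\dee s\,\dee\mu(x).
\]
The function $\Phi$ is continuous and increases strictly from $\mu\{\alpha>k\}$ to $\mu\{\alpha\geq k\}$. By (\ref{eq:StrongLaw}) and the monotonicity of $\sigma_n$, we have $\tau_n(\theta)/n^{1/k}\to\Phi^{-1}(\theta)$ almost surely. This proves the first statement.

For the second statement, let $M$ be a positive integer, and let $A_n^M$ be the part of $A_n(t_n)$ coming from pairs with $t_nd(x_i,x_j)\leq M$. As in Theorem \ref{thm:Identity}, $\E B_n/n$ and $\E A_n^M/n$ are the integrals against $\mu$ of
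\[
P_n(x)=\int_0^\infty h_x(u)G_n(u)\,\dee u\qquad\text{and}\qquad Q_n(x)=\int_{[0,M]}uh_x(u)\,\dee G_n(u),
\]
where $h_x$ also depends on $n$. Here $P_n(x)=\E[b_1\mid x_1=x]$, so Lemma \ref{lem:Elementary} gives $P_n\leq1$ and $Q_n\leq MP_n$.

If $\alpha(x)\neq k$, then $P_n(x)\to0$ by Lemma \ref{lem:Dichotomy} and the bound $b_1\leq2S_1/Z_1^2$. If $\alpha(x)=k$, then $h_x(u)$ converges to $h(u)=\E[e^{-u}/(W+e^{-u})^2]$. The convergence is uniform on $[0,M]$, because the functions $h_x$ are $1$-Lipschitz by (\ref{eq:Kernel}). In this case
\[
P_n(x)\to\rho\int_0^\infty u^kh(u)\,\dee u>0,\qquad Q_n(x)\to k\rho\int_0^Mu^kh(u)\,\dee u.
\]
By bounded convergence, $\E B_n(t_n)/n$ tends to a number $b>0$ depending only on $\mu$, $k$ and $a$. Likewise $\E A_n^M/n$ has a limit, which increases to $kb$ as $M\to\infty$.

It remains to bound the omitted pairs. Since $X$ is doubling, applying (\ref{eq:Shell}) around each $x_j$ gives
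\[
0\leq A_n(t_n)-A_n^M\leq Cn\sum_{l\geq M}(l+1)^{1+\log_2N}e^{-l}.
\]
The sum tends to zero as $M\to\infty$, so $\E A_n(t_n)/n\to kb$.

These limits hold for every deterministic sequence with $t_n/n^{1/k}\to\Phi^{-1}(\theta)$. They therefore hold almost surely when the deterministic functions $\E A_n$ and $\E B_n$ are evaluated at $\tau_n(\theta)$. By (\ref{eq:StrongLaw}), we conclude that $B_n(\tau_n(\theta))/n\to b$ and $A_n(\tau_n(\theta))/n\to kb$ almost surely, as required.
\end{proof}

For a mixture of rectifiable measures in Euclidean space, Theorem \ref{thm:Staircase} describes the limit of the graph of $\cD_n(t)$ against $\sigma_n(t)/n$. It is a descending staircase, with a step of height $k$ and width $\mu_k(X)$ for each component of dimension $k\geq1$. If there is only one such component and there are no atoms, then every $\theta\in(0,1)$ gives its dimension.

\appendix
\section{A Vectorised Algorithm}\label{sec:Appendix}

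The following is a direct transcription of Definition \ref{def:Corrected}. It takes the distance matrix and a scale, and returns $\cD_n(t)$ and $B_n(t)$ using $O(n^2)$ operations, the same order as for the uncorrected spread dimension.

\begin{verbatim}
import numpy as np

def corrected_spread_dimension(D, t):
    K = np.exp(-t*D)
    Z = K.sum(axis=1, keepdims=True)
    np.fill_diagonal(K, 0)
    A = np.sum(t*D*K / Z**2)
    B = np.sum(K / (Z*(Z - K)))
    return A/B, B
\end{verbatim}

\end{document}
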